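\documentclass[11pt]{amsart}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amssymb, hyperref, enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem{definition}[thm]{Definition}

\newcommand{\CF}{\mathrm{CF}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\biring}{\mathbb{F}_2[x_1,\dots,x_n]}
\newcommand{\hdim}{\operatorname{hdim}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\dfn}[1]{\textbf{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vo}{\mathbf{o}}

\title[Quadratic Gr\"obner Bases and the Stimulus Space]{Quadratic Gr\"obner Bases of Neural Ideals and the Dimension of the Stimulus Space}
\author{Claude}
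\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A neural code records which neurons fire together. Can the dimension of the stimulus space be read from the algebra of the code? Suppose that the canonical form of the neural ideal of a nonempty code has degree at most two and is a Gr\"obner basis, and let $r$ be the Krull dimension of the quotient ring. Our main result states that the code is realized by half-spaces in an open convex subset of $\R^{3r}$, whatever the number of neurons, and that no realization by half-spaces exists in dimension less than $r$. This answers a question of Chalopin, Chepoi, and Knauer: every median system of dimension $r$ is realizable in dimension $O(r)$. Some of these codes require dimension $2r$. For cubic Gr\"obner bases, there is no bound in terms of $r$, even if arbitrary convex receptive fields are allowed. As a by-product of the construction, the vertex set of every $r$-dimensional CAT(0) cube complex has a bi-Lipschitz embedding in an affine building of the same dimension.

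\smallskip
\noindent {\bf Keywords:} neural code, canonical form, Gr\"obner basis, embedding dimension, hyperplane code, median graph

\smallskip
\noindent {\bf MSC classes:} 52C35 (Primary), 13P25, 06A07, 92C20, 20F65 (Secondary)
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A large population of neurons may respond to a stimulus with few degrees of freedom, such as a position or a direction. An observer who records the population sees only which neurons fire together. How many dimensions are needed to explain these firing patterns?

Curto, Itskov, Veliz-Cuba, and Youngs introduced the {\em neural ideal} $J_C$ of a code $C$, and its {\em canonical form}, to address questions of this kind~\cite{neural_ring}. Garcia {\em et al.}\ compared the canonical form with the Gr\"obner bases of $J_C$. They proved that a canonical form that is a Gr\"obner basis is the universal Gr\"obner basis, and they asked what Gr\"obner bases reveal about receptive fields~\cite{garcia}. One basic number that a Gr\"obner basis computes is the Krull dimension $r$ of $\biring/J_C$. The aim of this work is to show that, when the canonical form is a quadratic Gr\"obner basis, $r$ determines within a factor of three the least dimension in which the code is realized by half-spaces.

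The codes in question were known to be convex, but the general bounds on their dimension depend on the number of maximal codewords~\cite{cruz}, the size of the largest codeword~\cite{jeffs}, or the number of neurons~\cite{CCK}. All three quantities are unbounded already for $r=1$. Bounds in terms of $r$ are known for special families, including simplicial complexes~\cite{wegner}, inductively pierced codes~\cite{pierced}, and distributive lattices and multisimplicial complexes~\cite{CCK}. In combinatorial language, the codes with a quadratic Gr\"obner canonical form are the {\em median systems}, that is, the vertex sets of finite CAT(0) cube complexes. Chalopin, Chepoi, and Knauer proved that every median system is realized by half-spaces in a convex set, and asked whether dimension $O(r)$ always suffices~\cite{CCK}. We prove that $3r$ does. We know of no earlier bound that depends on $r$ alone.

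One might try to split the neurons into a few families, each encoding a tree, and to realize each family in its own plane. This fails, because the number of families needed is not bounded in terms of $r$~\cite{chepoi-hagen}. Each single codeword does split into $r$ nested families, by Dilworth's theorem, but the splittings of different codewords need not agree. Our proof builds one linear system that selects a splitting for each codeword separately.

The paper is organized as follows. Section~\ref{sec:background} recalls neural ideals and hyperplane codes. Section~\ref{sec:main} proves the main result (Theorem~\ref{thm:main}), which also covers Gr\"obner canonical forms made of containments between two receptive fields and monomials of any degree. Two questions then arise:
\begin{enumerate}
\item When does the theorem apply, and how far can it be improved?
\item What does the construction say about other codes, and about cube complexes?
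\end{enumerate}
Sections~\ref{sec:limits} and~\ref{sec:new} take up these questions, and Section~\ref{sec:discussion} lists open problems.

\section{Background}\label{sec:background}

We write $[n]:=\{1,\dots,n\}$, and we identify a vector in $\{0,1\}^n$ with its support.

\subsection{Neural codes and canonical forms}

A \dfn{neural code} is a set $C\subseteq\{0,1\}^n$ of \dfn{codewords}. Throughout, codes are nonempty. Subsets $U_1,\dots,U_n$ of a stimulus space $X$, called \dfn{receptive fields}, \dfn{realize} $C$ if the codewords are exactly the sets $\{i \mid p\in U_i\}$ for $p\in X$.

A \dfn{pseudo-monomial} is a polynomial $x_\sigma\prod_{j\in\tau}(1+x_j)$ in $\biring$, where $x_\sigma:=\prod_{i\in\sigma}x_i$ and $\sigma\cap\tau=\emptyset$. Its \dfn{support} is $\sigma\cup\tau$. The \dfn{neural ideal} $J_C$ is generated by the pseudo-monomials $\rho_v:=x_v\prod_{j\notin v}(1+x_j)$ with $v\notin C$. The \dfn{canonical form} $\CF(J_C)$ consists of the pseudo-monomials in $J_C$ that are minimal under divisibility. A pseudo-monomial lies in $J_C$ if and only if it vanishes on $C$, and $C$ is the zero set of $\CF(J_C)$ in $\{0,1\}^n$~\cite{neural_ring}.

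In any realization, $x_\sigma\in J_C$ means that $\bigcap_{i\in\sigma}U_i=\emptyset$, and $x_j(1+x_i)\in J_C$ means that $U_j\subseteq U_i$.

\begin{definition}
A code is a \dfn{degree-two code} if every element of its canonical form has degree at most two. It is a \dfn{containment code} if every element of its canonical form is a monomial or has the form $x_j(1+x_i)$.
\end{definition}

Simplicial complexes are containment codes. Every containment code contains $\emptyset$, and every degree-two code that contains $\emptyset$ is a containment code.

To \dfn{flip} neuron $i$ is to exchange $0$ and $1$ in coordinate $i$ of every codeword. This acts on the canonical form by $x_i\mapsto 1+x_i$, which preserves supports. By flipping the neurons of one codeword, we can turn any degree-two code into a containment code.

\subsection{Gr\"obner bases and dimension}\label{sec:GB}

A neuron is \dfn{constant} if it has the same value in all codewords. Two neurons are \dfn{equal} if they agree in every codeword, and \dfn{complementary} if they differ in every codeword. We use three facts from Garcia {\em et al.}

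\begin{lemma}[{\cite[Lemma 3.2, Theorem 3.1, Proposition 4.3]{garcia}}]\label{lem:garcia}
\leavevmode
\begin{enumerate}
\item For every monomial ordering, a pseudo-monomial with support $S$ has leading term $x_S$.
\item If $\CF(J_C)$ is a Gr\"obner basis of $J_C$ for one monomial ordering, then it is the reduced Gr\"obner basis for every monomial ordering.
\item If two nonconstant neurons are equal or complementary, then $\CF(J_C)$ is not a Gr\"obner basis.
\end{enumerate}
\end{lemma}

A set $S\subseteq[n]$ is \dfn{shattered} by $C$ if every subset of $S$ has the form $c\cap S$ with $c\in C$. Equivalently, $S$ contains the support of no element of $\CF(J_C)$. Let $r(C)$ be the largest size of a shattered set, that is, the Vapnik--Chervonenkis dimension of $C$. This number is unchanged by flips.

If $\CF(J_C)$ is a Gr\"obner basis, then by Lemma~\ref{lem:garcia}(1) the initial ideal of $J_C$ is the Stanley--Reisner ideal of the complex of shattered sets. In that case,
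\begin{equation}\label{eq:krull}
r(C)~=~\dim\bigl(\biring/J_C\bigr)~.
\end{equation}

\begin{example}\label{ex:running}
The code $C=\{\emptyset,1,2,12,14,123\}$ has canonical form
\[
\{x_3(1+x_1),~x_3(1+x_2),~x_4(1+x_1),~x_2x_4,~x_3x_4\}~.
\]
The shattered sets are $\emptyset$, $1$, $2$, $3$, $4$, and $12$, so $r(C)=2$.
\end{example}

\subsection{Hyperplane codes}

A \dfn{hyperplane realization} of $C$ in $\R^d$ consists of an open convex set $X\subseteq\R^d$ and affine functions $h_1,\dots,h_n$ such that the sets $U_i=\{p\in X\mid h_i(p)>0\}$ realize $C$. Such codes model one-layer feedforward networks~\cite{IKR}. We write $\hdim(C)$ for the least possible $d$.

\begin{definition}\label{def:stable}
A hyperplane realization of $C$ is \dfn{stable} if
\begin{enumerate}
\item each codeword occurs at a point of $X$ at which no $h_i$ vanishes, and
\item for each $p\in X$, every set $c$ with $\{i\mid h_i(p)>0\}\subseteq c\subseteq\{i\mid h_i(p)\geq0\}$ is a codeword.
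\end{enumerate}
\end{definition}

Conditions (1) and (2) by themselves imply that the $U_i$ realize $C$. Replacing $h_i$ by $-h_i$ in a stable realization gives a stable realization of the flipped code. We also record a standard lower bound.

\begin{lemma}\label{lem:lower}
In a hyperplane realization of $C$, the functions indexed by a shattered set have linearly independent linear parts. In particular, $\hdim(C)\geq r(C)$.
\end{lemma}

\begin{proof}
Let $S$ be shattered, and suppose that $\sum_{i\in S}\lambda_ih_i$ is constant, with $\lambda\neq0$. At a point whose codeword meets $S$ in $\{i\mid\lambda_i>0\}$, the sum is nonnegative. At a point whose codeword meets $S$ in $\{i\mid\lambda_i<0\}$, it is nonpositive. At least one of the two inequalities is strict, a contradiction.
\end{proof}

In a stable realization, the set of neurons whose functions vanish at a given point of $X$ is shattered. So the hyperplanes meet transversally inside $X$, as in the stable hyperplane codes of Itskov, Kunin, and Rosen~\cite{IKR}.

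\section{Main Result}\label{sec:main}

\begin{thm}\label{thm:main}
Let $C$ be a degree-two code or a containment code, and assume that $\CF(J_C)$ is a Gr\"obner basis of $J_C$. Let $r$ be the Krull dimension of $\biring/J_C$. Then $C$ has a stable hyperplane realization in $\R^{3r}$, and
\[
r~\leq~\hdim(C)~\leq~3r~.
\]
The stimulus space can be taken to be an open polyhedron, defined by one inequality for each element of $\CF(J_C)$.
\end{thm}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:proof-main}, by way of a statement about posets. A \dfn{down-set} of a poset is a subset that contains everything below each of its elements. The \dfn{width} of a subset is the largest size of an antichain in it. Dilworth's theorem says that a finite set of width at most $r$ is a disjoint union of at most $r$ chains~\cite{dilworth}.

\begin{lemma}\label{lem:poset}
Let $C$ be a containment code in which no two nonconstant neurons are equal. Write $i\prec j$ if $x_j(1+x_i)\in\CF(J_C)$. Then $\prec$ is a strict partial order on $[n]$, and $C$ consists of the down-sets that contain no $\sigma$ with $x_\sigma\in\CF(J_C)$. Every codeword has width at most $r(C)$.
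\end{lemma}

\begin{proof}
Suppose that $i\prec j$. By minimality $x_j\notin J_C$, so some codeword contains $j$, and hence also $i$. As $\emptyset\in C$, both neurons are nonconstant. They are therefore not equal, so $j\not\prec i$.

If $i\prec j\prec k$, then $i\neq k$, and $x_k(1+x_i)$ vanishes on $C$, while $x_k$ and $1+x_i$ do not. So $i\prec k$. The description of $C$ restates that $C$ is the zero set of its canonical form.

Finally, let $S$ be an antichain in a codeword $c$. The down-set generated by any $S'\subseteq S$ lies in $c$, so it is a codeword, and it meets $S$ in $S'$. Thus $S$ is shattered.
\end{proof}

\begin{prop}\label{prop:poset}
Let $\prec$ be a strict partial order on $[n]$, let $\mathcal N$ be a family of nonempty subsets of $[n]$, and let $C$ be the family of down-sets that contain no member of $\mathcal N$. If every member of $C$ has width at most $r$, then $C$ has a stable hyperplane realization with stimulus space
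\begin{equation}\label{eq:X}
X=\Bigl\{p\in\R^{3r} ~\Big|~ h_j(p)<2h_i(p)\text{ for all }i\prec j,\quad \sum_{i\in\sigma}h_i(p)<0\text{ for all }\sigma\in\mathcal N\Bigr\}~.
\end{equation}
\end{prop}

The proof occupies the next three subsections, in which $\prec$, $\mathcal N$, $C$, and $r$ are fixed. Let
\[
Q:=\{-r,\dots,-1,0,1,\dots,n\}~,
\]
and extend $\prec$ to $Q$ by declaring $a\prec i$ whenever $a\leq0$ and $i\in[n]$.

Here is the idea. Each index in $Q$ holds a vector in $\R^3$. The $r$ negative indices hold the coordinates of the stimulus, the index $0$ holds a constant, and each neuron holds a greatly amplified combination of the vectors below it. A neuron fires when that combination nearly cancels. To make it cancel, we use up one vector below the neuron, but we gain the neuron's own vector in exchange. So one negative index can serve a whole chain. The difficulty is that a half-space tests only one side: whenever a combination fails to cancel, it must have the correct sign.

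\subsection{Cones in three dimensions}\label{sec:cones}

Signs will be controlled by the following lemma. Its proof is a ping-pong argument with strongly contracting matrices, whose attracting directions lie on two parabolas. Let $\ell:\R^3\to\R$ be the first coordinate.

\begin{lemma}\label{lem:cones}
There are closed convex cones $\Omega,\Omega_1,\dots,\Omega_n\subseteq\R^3$ and invertible $3\times3$ matrices $A_{ia}$, for $i\in[n]$ and $a\in Q$, such that $\Omega\neq\{0\}$, the function $\ell$ is positive on $\Omega\setminus\{0\}$, and the following hold whenever $v\in\Omega$ or $v\in\Omega_j$ for some $j\neq i$:
\begin{enumerate}
\item $A_{ia}v\in\Omega$ for all $a\in Q$, and
\item $-A_{ia}^{-1}A_{ib}\,v\in\Omega_i$ for all distinct $a,b\in Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t\in\R$, let
\[
\ve_t:=(1,t,t^2)~,\qquad \vf_t:=(0,1,2t)~,\qquad \vg:=(0,0,1)~,\qquad \vo_t:=\ve_t+\vg~.
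\]
Then
\begin{equation}\label{eq:taylor}
\ve_s=\ve_t+(s-t)\vf_t+(s-t)^2\vg \qquad\text{and}\qquad \vo_s=\vo_t+(s-t)\vf_t+(s-t)^2\vg~.
\end{equation}
Let $\phi_i(v)$ be the coefficient of $\vg$ when $v$ is written in the basis $\ve_i,\vf_i,\vg$. By~\eqref{eq:taylor},
\[
\phi_i(\ve_j)=(j-i)^2 \qquad\text{and}\qquad \phi_i(\vo_a)=(a-i)^2+1~.
\]

Inside the plane $\ell=1$, let $D_j$ be the closed disk of radius $\delta$ about $\ve_j$, and let $D$ be the closed $\delta$-neighborhood of the convex hull of $\{\vo_a\mid a\in Q\}$. Choose $\delta>0$ so small that each $\phi_i$ is positive on the compact set $E_i:=D\cup\bigcup_{j\neq i}D_j$. Let $\Omega$ and $\Omega_j$ be the cones over $D$ and $D_j$. Each $\vo_a$ is interior to $\Omega$, and $\ve_j$ is interior to $\Omega_j$.

For a parameter $L>0$, define $A_{ia}$ by
\[
A_{ia}\,\vg=L\,\vo_a~,\qquad A_{ia}\,\vf_i=\vf_a~,\qquad A_{ia}\,\ve_i=-L^{-1}\vg~.
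\]
This matrix is invertible. As $L\to\infty$, both $L^{-1}A_{ia}$ and $L^{-1}A_{ia}^{-1}$ converge. The first limit is $v\mapsto\phi_i(v)\,\vo_a$. By~\eqref{eq:taylor}, the second limit sends $\vo_b$ to $-(b-a)^2\ve_i$. Hence, uniformly for $v\in E_i$,
\[
L^{-1}A_{ia}v~\longrightarrow~\phi_i(v)\,\vo_a
\qquad\text{and}\qquad
-L^{-2}A_{ia}^{-1}A_{ib}\,v~\longrightarrow~(b-a)^2\phi_i(v)\,\ve_i~.
\]
As $v$ ranges over $E_i$, the first limit ranges over a compact subset of the interior of $\Omega$. For $a\neq b$, the second ranges over a compact subset of the interior of $\Omega_i$. So (1) and (2) hold on $E_i$ when $L$ is large, and they extend to the cones by scaling.
\end{proof}

\subsection{A linear system for each codeword}\label{sec:system}

Fix cones and matrices as in Lemma~\ref{lem:cones}, and fix a nonzero vector $s_0\in\Omega$.

\begin{definition}
An \dfn{assignment} for a codeword $c$ is an injection $\mu:c\to c\cup\{-r,\dots,-1\}$ such that $\mu(i)\prec i$ for all $i\in c$.
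\end{definition}

Every codeword has an assignment. Indeed, split it into at most $r$ chains, send the bottom of the $k$-th chain to $-k$, and send every other element to its predecessor in its chain.

\begin{example}
In Example~\ref{ex:running}, the order is given by $1\prec3$, $2\prec3$, and $1\prec4$. The codeword $123$ has four assignments: neurons $1$ and $2$ go to $-1$ and $-2$ in either order, and neuron $3$ goes to $1$ or to $2$.
\end{example}

Choose distinct powers of two $w_{ia}\geq1$, one for each pair with $i\in[n]$ and $a\prec i$. Distinct assignments for $c$ then have distinct weights $\sum_{i\in c}w_{i,\mu(i)}$, so exactly one has maximum weight. Let $\kappa\geq1$ bound the operator norms of all matrices $A_{ia}^{-1}A_{ib}$. Fix $M>(n\kappa)^n$, and let
\[
B_{ia}:=M^{w_{ia}}A_{ia}\qquad (i\in[n],\ a\prec i)~.
\]
These matrices do not depend on a codeword. For $c\in C$, write $\hat c:=c\cup\{-r,\dots,0\}$. Since $c$ is a down-set, $a\prec i$ and $i\in c$ imply $a\in\hat c$.

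\begin{lemma}\label{lem:system}
Let $c\in C$. For all sufficiently small $\eps\geq0$, there are vectors $s_a(\eps)\in\R^3$, for $a\in\hat c$, that depend continuously on $\eps$ and satisfy $s_0(\eps)=s_0$ and
\begin{equation}\label{eq:system}
\sum_{a\prec i}B_{ia}\,s_a(\eps)~=~\eps\,s_i(\eps)\qquad\text{for all }i\in c~.
\end{equation}
Moreover, each $s_a(0)$ lies in $\Omega$ or in $\Omega_j$ for some $j\in c$.
\end{lemma}

\begin{proof}
Let $\mu$ be the assignment of maximum weight for $c$. Set $s_a(\eps):=0$ for every nonzero $a\in\hat c$ outside the image of $\mu$. Then~\eqref{eq:system} is a square linear system in the remaining unknowns $y_i:=s_{\mu(i)}$, for $i\in c$, and its coefficients are continuous in $\eps$. So it suffices to show that, for $\eps=0$, the system is nonsingular and its solution satisfies $y_i\in\Omega_i$.

Form a directed graph on $c$, with an arc $i\to j$ whenever $j\neq i$ and $\mu(j)\prec i$. Give this arc the weight $w(i,j):=w_{i,\mu(j)}-w_{i,\mu(i)}$. For $\eps=0$, multiplying the $i$-th equation by $B_{i,\mu(i)}^{-1}$ turns it into
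\[
y_i=\beta_i+\sum_{j\,:\,i\to j}T_{ij}\,y_j~,
\qquad\text{where}\quad
\beta_i:=-B_{i,\mu(i)}^{-1}B_{i0}\,s_0~,\quad
T_{ij}:=-M^{w(i,j)}A_{i,\mu(i)}^{-1}A_{i,\mu(j)}~.
\]
In block form, this reads $y=\beta+Ty$. Since $\mu$ is injective and never takes the value $0$, Lemma~\ref{lem:cones}(2) gives $\beta_i\in\Omega_i$ and $T_{ij}\Omega_j\subseteq\Omega_i$. So the closed convex cone $\prod_{i\in c}\Omega_i$ contains $\beta$, and $T$ maps this cone into itself.

We claim that $\sum_{k\geq0}T^k$ converges. Consider a directed cycle with distinct vertices. For each of its arcs $i\to j$, reassign $i$ to $\mu(j)$. The result is another assignment for $c$, so its weight is smaller than that of $\mu$. Hence every directed cycle has weight at most $-1$.

Now take a walk with $k$ arcs, and remove cycles from it until a path remains. The path has fewer than $n$ arcs, and at least $(k-n)/n$ cycles were removed. So the walk has weight at most $nW-(k-n)/n$, where $W$ is the largest $w_{ia}$. Each block of $T^k$ is a sum over at most $n^k$ walks, so its norm is at most
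\[
n^k\kappa^kM^{\,nW-(k-n)/n}~=~M^{\,nW+1}\bigl(n\kappa M^{-1/n}\bigr)^k~.
\]
Since $n\kappa M^{-1/n}<1$, the claim follows.

Thus $I-T$ is invertible, and the solution $y=\sum_{k\geq0}T^k\beta$ lies in $\prod_{i\in c}\Omega_i$.
\end{proof}

\subsection{The hyperplanes}\label{sec:hyperplanes}

For $\eps>0$, we define affine maps $u_a:\R^{3r}\to\R^3$, for $a\in Q$. View $\R^{3r}$ as $(\R^3)^r$, let $u_{-k}$ be the projection to the $k$-th factor, and let $u_0$ be the constant map with value $s_0$. For $i\in[n]$, define recursively
\begin{equation}\label{eq:u}
u_i~:=~\eps^{-1}\sum_{a\prec i}B_{ia}\,u_a~.
\end{equation}
For $c\in C$, take the vectors $s_a(\eps)$ from Lemma~\ref{lem:system}, and let
\[
p_c:=\bigl(s_{-1}(\eps),\dots,s_{-r}(\eps)\bigr)\in\R^{3r}~.
\]
For a neuron $i\notin c$, let $k_c(i)\geq1$ be the largest number of elements in a chain in $[n]\setminus c$ with top element $i$.

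\begin{lemma}\label{lem:growth}
Let $c\in C$ and $i\in[n]$, and let $\eps\to0$.
\begin{enumerate}
\item If $i\in c$, then $u_i(p_c)$ stays bounded.
\item If $i\notin c$, then $\eps^{k_c(i)}u_i(p_c)$ converges to a nonzero vector in $\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Comparing~\eqref{eq:system} with~\eqref{eq:u}, we find by induction along $\prec$ that $u_a(p_c)=s_a(\eps)$ for all $a\in\hat c$. This proves (1).

We prove (2) by induction on $k:=k_c(i)$, using the identity
\[
\eps^ku_i(p_c)~=~\sum_{a\prec i}B_{ia}\,\eps^{k-1}u_a(p_c)~.
\]
As $\ell$ is positive on $\Omega\setminus\{0\}$, it suffices to show that every summand converges to a vector in $\Omega$, and that at least one limit is nonzero.

If $k=1$, then every $a\prec i$ lies in $\hat c$, and the summand tends to $B_{ia}s_a(0)$. The vector $s_a(0)$ lies in $\Omega$ or in some $\Omega_j$ with $j\in c$, and here $j\neq i$ because $i\notin c$. So the limit lies in $\Omega$, by Lemma~\ref{lem:cones}(1). For $a=0$, it is nonzero.

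If $k>1$, then the summands with $a\in\hat c$ tend to $0$. Every other $a\prec i$ has $k_c(a)\leq k-1$, with equality for at least one $a$. By induction and Lemma~\ref{lem:cones}(1), the summand tends to a nonzero vector in $\Omega$ when equality holds, and to $0$ otherwise.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poset}]
Let $h_i:=1-\sqrt{\eps}\;(\ell\circ u_i)$. By Lemma~\ref{lem:growth}, as $\eps\to0$,
\[
h_i(p_c)\to1\quad\text{if }i\in c~,\qquad\qquad h_i(p_c)\to-\infty\quad\text{if }i\notin c~.
\]
If $i\prec j$ and $i\notin c$, then $j\notin c$ and $k_c(j)>k_c(i)$, so $h_j(p_c)/h_i(p_c)\to+\infty$.

We check that $p_c$ lies in the set $X$ of~\eqref{eq:X} when $\eps$ is small. Let $i\prec j$. If $i\in c$, then $2h_i(p_c)\to2$, while $h_j(p_c)$ tends to $1$ or to $-\infty$. If $i\notin c$, then $h_j(p_c)$ and $h_i(p_c)$ are eventually negative with ratio greater than $2$. In both cases, $h_j(p_c)<2h_i(p_c)$. Also, each $\sigma\in\mathcal N$ contains a neuron outside $c$, so $\sum_{i\in\sigma}h_i(p_c)\to-\infty$.

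Since $C$ is finite, we may fix one $\eps>0$ such that, for every $c\in C$, the point $p_c$ lies in $X$, and $h_i(p_c)$ is positive for $i\in c$ and negative for $i\notin c$. This gives condition (1) of Definition~\ref{def:stable}.

For condition (2), let $p\in X$ and $\{i\mid h_i(p)>0\}\subseteq c\subseteq\{i\mid h_i(p)\geq0\}$. If $j\in c$ and $i\prec j$, then $2h_i(p)>h_j(p)\geq0$, so $i\in c$. If $\sigma\in\mathcal N$, then $h_i(p)<0$ for some $i\in\sigma$, so $\sigma\not\subseteq c$. Hence $c\in C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:krull}, we have $r=r(C)$, so the lower bound is Lemma~\ref{lem:lower}. By Lemma~\ref{lem:garcia}(3), no two nonconstant neurons are equal or complementary. Flips preserve this property, the number $r(C)$, and stable realizations. So we may assume that $C$ is a containment code in which no two nonconstant neurons are equal. Now apply Lemma~\ref{lem:poset} and Proposition~\ref{prop:poset}, with $\mathcal N=\{\sigma\mid x_\sigma\in\CF(J_C)\}$. The inequalities in~\eqref{eq:X} correspond to the elements of $\CF(J_C)$.
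\end{proof}

For convex receptive fields, the upper bound needs no Gr\"obner hypothesis.

\begin{cor}\label{cor:convex}
Let $C$ be a containment code, for instance a degree-two code that contains $\emptyset$. Then $C$ is realized in the stimulus space $\R^{3r(C)}$ by open convex sets, and also by closed convex sets.
\end{cor}

\begin{proof}
Keep one neuron from each class of equal neurons; the others will receive copies of its receptive field. The canonical form of the smaller code consists of the elements of $\CF(J_C)$ in the remaining variables. So Lemma~\ref{lem:poset} applies to it, and Proposition~\ref{prop:poset} gives a stable realization in $\R^{3r(C)}$. Let $Y\subseteq X$ be the convex hull of the points $p_c$. Since $\emptyset$ is a codeword, the sets $\{p\in X\mid h_i(p)>0\}$ realize the code in the whole space, and so do the sets $\{p\in Y\mid h_i(p)\geq0\}$.
\end{proof}

The next result answers the question of Chalopin, Chepoi, and Knauer~\cite{CCK}. A \dfn{median system} is the vertex set of a finite CAT(0) cube complex, viewed as a code with one neuron for each hyperplane of the complex. Its dimension is that of the complex.

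\begin{cor}\label{cor:median}
Every median system of dimension $r$ has a stable hyperplane realization in $\R^{3r}$.
\end{cor}

\begin{proof}
After flips, a median system is the family of down-sets of a poset that contain none of a given list of inconsistent pairs, and its dimension is the largest width of such a down-set~\cite{AOS}. Apply Proposition~\ref{prop:poset}.
\end{proof}

\section{When does the Gr\"obner basis bound the dimension?}\label{sec:limits}

In this section we examine the hypotheses and the constant in Theorem~\ref{thm:main}. We begin with a counting test. It is a version for $J_C$ of the link, due to R\'onyai and M\'esz\'aros, between Gr\"obner bases and shattering-extremal set systems~\cite{RM}.

\begin{lemma}\label{lem:count}
Let $G$ be a set of pseudo-monomials in $J_C$. Suppose that at most $|C|$ subsets of $[n]$ contain the support of no element of $G$. Then $G$ and $\CF(J_C)$ are Gr\"obner bases of $J_C$.
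\end{lemma}

\begin{proof}
Call such subsets {\em free}. Dividing a multilinear polynomial by $G$ leaves a linear combination of monomials $x_S$ with $S$ free, and does not change the values on $C$. So these monomials span the $|C|$-dimensional space of functions $C\to\mathbb F_2$, and they are therefore linearly independent on $C$. Thus every multilinear polynomial that vanishes on $C$ has remainder $0$.

This applies to the generators $\rho_v$ of $J_C$ and to the $S$-polynomials of $G$. By Buchberger's criterion, $G$ is a Gr\"obner basis of $J_C$. So is $\CF(J_C)$, because it contains a divisor of each element of $G$.
\end{proof}

For our two classes of codes, the obstruction of Garcia {\em et al.}\ is the only one. In degree two, this reflects the known fact that median systems are shattering-extremal~\cite{BCDK}.

\begin{prop}\label{prop:when}
Let $C$ be a degree-two code or a containment code. Then $\CF(J_C)$ is a Gr\"obner basis if and only if no two nonconstant neurons are equal or complementary.
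\end{prop}

\begin{proof}
One direction is Lemma~\ref{lem:garcia}(3). For the other, by Lemma~\ref{lem:count}, it suffices to show that $C$ shatters at most $|C|$ sets. This count is invariant under flips, so we may use Lemma~\ref{lem:poset}. A shattered set $S$ is an antichain and lies in a codeword. So the down-set generated by $S$ is a codeword whose set of maximal elements is $S$. Distinct shattered sets thus give distinct codewords.
\end{proof}

Next, the constant $3$ cannot be replaced by any number less than $2$. That dimension $2r$ can be necessary was shown for multisimplicial complexes in~\cite{CCK}. We include a short proof for a degree-two code.

\begin{prop}\label{prop:2r}
For $r\geq1$, the code $C=\{000,100,010,001\}^r$ on $3r$ neurons is a degree-two code whose canonical form is a Gr\"obner basis. It satisfies $r(C)=r$ and $\hdim(C)\geq2r$.
\end{prop}

\begin{proof}
The canonical form consists of the monomials $x_ix_j$, with $i\neq j$ in the same triple. So only the last inequality needs proof. Take a hyperplane realization in $\R^d$. For $\alpha\in\{1,2,3\}^r$, choose a point $p_\alpha$ at which neuron $\alpha_k$ of the $k$-th triple fires, for every $k$.

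Let $H$ be the hexagon $\{z\in\R^3\mid z_1+z_2+z_3=0,\ \|z\|_1\leq2\}$. For $z\in H$, define a probability vector $\gamma(z)$ by $\gamma(z)_i:=\max(z_i,0)+(2-\|z\|_1)/6$. If $z\in\partial H$, then $\gamma(z)$ and $\gamma(-z)$ have disjoint supports. So one of them is concentrated at a single index $i$, and the other vanishes at $i$. Define
\[
\Phi:H^r\to\R^d~,\qquad \Phi(z^1,\dots,z^r):=\sum_\alpha\Bigl(\prod_{k=1}^r\gamma(z^k)_{\alpha_k}\Bigr)p_\alpha~.
\]
If $z$ lies on the boundary sphere $S^{2r-1}$ of $H^r$, then $z^k\in\partial H$ for some $k$. The affine function of the corresponding neuron $i$ in the $k$-th triple is then positive at exactly one of $\Phi(z)$ and $\Phi(-z)$. So $\Phi(z)\neq\Phi(-z)$, and the Borsuk--Ulam theorem gives $d\geq2r$.
\end{proof}

Finally, both Theorem~\ref{thm:main} and Corollary~\ref{cor:convex} fail in degree three. We combine a set system of Alon, Moran, and Yehudayoff~\cite{AMY} with a theorem of Tancer~\cite{tancer}. Say that convex sets indexed by the lines of a finite projective plane {\em represent} the plane if a subfamily has a common point exactly when the corresponding lines do. Tancer proved that there is no $d$ such that every finite projective plane is represented in $\R^d$.

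\begin{prop}\label{prop:cubic}
For every $d$, there is a code $C$ with $r(C)=2$, whose canonical form is a Gr\"obner basis of cubics, that is realized by open convex sets in some dimension but by no convex sets in $\R^d$.
\end{prop}

\begin{proof}
Take a finite projective plane that is not represented in $\R^d$, and let the neurons be its $n$ lines. At each point, fix a linear order on the lines through that point. Let $C$ consist of $\emptyset$ and all intervals of these orders. Any two lines are the ends of exactly one interval, so $|C|=1+n+\binom n2$.

For each three lines $i,j,k$, choose one cubic in $J_C$. If the lines are not concurrent, choose $x_ix_jx_k$. If they are concurrent, with $j$ in the middle, choose $x_ix_k(1+x_j)$. By Lemma~\ref{lem:count}, these cubics form a Gr\"obner basis, and so does $\CF(J_C)$. The first basis is reduced, so the two coincide by Lemma~\ref{lem:garcia}(2). In particular, $r(C)=2$.

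Intervals at different points share at most one line, so $C$ is closed under intersection. Every such code is realized by open convex sets~\cite{cruz}. However, a nonempty set of lines lies in a codeword if and only if the lines have a common point. So every convex realization of $C$ represents the plane.
\end{proof}

\section{New bounds for arbitrary codes and for cube complexes}\label{sec:new}

The quadratic relations of an arbitrary code also give a dimension bound, if we allow the realization to produce extra codewords. This is the natural requirement when only some firing patterns have been observed. Two neurons \dfn{cross} if they form a shattered set.

\begin{cor}\label{cor:signrank}
Let $k\geq1$, and let $C$ be a code in which no $k+1$ neurons cross pairwise. Then there are points $p_c\in\R^{3k}$, for $c\in C$, and affine functions $h_i$ such that $h_i(p_c)$ is positive for $i\in c$ and negative for $i\notin c$. In particular, the sign rank of $C$ is at most $3k+1$.
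\end{cor}

\begin{proof}
We may flip neurons so that $\emptyset\in C$, and then assume that no two neurons are equal. For $i\neq j$, write $i\prec j$ if every codeword that contains $j$ contains $i$. Codewords are down-sets for this order. Two incomparable neurons in one codeword cross, so codewords have width at most $k$. Apply Proposition~\ref{prop:poset}, where $\mathcal N$ is the family of antichains of size $k+1$.
\end{proof}

Blocks of size three were needed in Section~\ref{sec:main} only to control signs. With scalars in their place, the recursion~\eqref{eq:u} loses the signs, but it still records Hamming distance, and it does so in dimension exactly $r$.

Let $F$ be a field, let $K:=F((t))$, and let $\mathcal O:=F[[t]]$. The \dfn{affine building} of type $\widetilde A_r$ over $K$ is an $r$-dimensional simplicial complex whose vertices are the classes $[\Lambda]$ of $\mathcal O$-lattices in $K^{r+1}$ up to scaling~\cite[\S6.9]{AB}. Its graph distance is
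\begin{equation}\label{eq:building}
d([\Lambda],[\Lambda'])=m(\Lambda,\Lambda')+m(\Lambda',\Lambda)~,\quad\text{where}\quad m(\Lambda,\Lambda'):=\min\{k\in\mathbb Z\mid t^k\Lambda'\subseteq\Lambda\}~.
\end{equation}
For a finite subset $S$ of a poset, let $\hgt(S)$ be the largest number of elements in a chain in $S$.

\begin{thm}\label{thm:building}
Let $r\geq1$, and let $C$ be a family, possibly infinite, of finite down-sets of width at most $r$ in a poset $P$. Then there are a field $F$ and lattices $\Lambda_c\subseteq K^{r+1}$ such that, for all $c,c'\in C$,
\[
d([\Lambda_c],[\Lambda_{c'}])~=~\hgt(c\setminus c')+\hgt(c'\setminus c)~.
\]
This number lies between $|c\,\triangle\,c'|/r$ and $|c\,\triangle\,c'|$.
\end{thm}

The proof uses the link between chain partitions and generic matrices supported on a poset, which goes back to Saks and Gansner~\cite{saks,gansner}.

\begin{proof}
We may assume that $P$ is the union of the members of $C$. Adjoin new elements $-r,\dots,0$ below all of $P$, and write $\hat c:=c\cup\{-r,\dots,0\}$. Let $F$ be the field of rational functions over $\mathbb Q$ in indeterminates $\omega_{ia}$, one for each $i\in P$ and $a\prec i$. Let $u_{-r},\dots,u_0$ be the standard basis of $K^{r+1}$, and define
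\[
u_i:=t^{-1}\sum_{a\prec i}\omega_{ia}u_a\quad(i\in P)~,\qquad\qquad \Lambda_c:=\sum_{a\in\hat c}\mathcal O\,u_a~.
\]
Fix $c\in C$, and let $\nu(v):=\inf\{k\in\mathbb Z\mid t^kv\in\Lambda_c\}$. Thus $\nu(u_a)\leq0$ for $a\in\hat c$.

\smallskip
{\sc Claim 1:} Some standard basis vector $u_a$ has $\nu(u_a)=0$.

Suppose not. Then the standard basis vectors vanish in $\Lambda_c/t\Lambda_c$, an $F$-vector space of dimension $r+1$. So this space is spanned by the classes $\bar u_a$ with $a\in c$, and these satisfy
\[
\sum_{a\in c,\ a\prec i}\omega_{ia}\bar u_a=0\qquad\text{for all }i\in c~.
\]
Split $c$ into at most $r$ chains. The pairs of consecutive elements give at least $|c|-r$ nonzero entries of the coefficient matrix, in distinct rows and columns. As the nonzero entries are distinct indeterminates, the matrix has rank at least $|c|-r$. So the space has dimension at most $r$, a contradiction.

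\smallskip
{\sc Claim 2:} If $i\in P\setminus c$, then $\nu(u_i)=1+\max_{a\prec i}\nu(u_a)$.

Let $F'\subseteq F$ be generated by the $\omega_{ja}$ with $j\neq i$. If $a\in\hat c$ or $a\prec i$, then $i\not\preceq a$, so $u_a$ has coordinates in $F'((t))$. By Nakayama's lemma, $\Lambda_c$ has an $\mathcal O$-basis among the $u_a$ with $a\in\hat c$. Let $k$ be the maximum in the claim. In that basis, the classes of $t^ku_a$ in $\Lambda_c/t\Lambda_c$, for $a\prec i$, have coordinates in $F'$, and they are not all zero. The $\omega_{ia}$ are linearly independent over $F'$. So $t^{k+1}u_i=\sum_{a\prec i}\omega_{ia}t^ku_a$ lies in $\Lambda_c$ and has nonzero class, which proves the claim.

\smallskip
By the two claims and induction, $\nu(u_i)$ is the largest size of a chain in $P\setminus c$ with top element $i$, for each $i\in P\setminus c$. If $i\in c'$, such a chain lies in $c'\setminus c$. Therefore
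\[
m(\Lambda_c,\Lambda_{c'})=\max_{a\in\widehat{c'}}\nu(u_a)=\hgt(c'\setminus c)~,
\]
where Claim~1 covers the case $c'\subseteq c$. Now use~\eqref{eq:building}. The last assertion holds because $c\setminus c'$ and $c'\setminus c$ are each a union of at most $r$ chains.
\end{proof}

A metric space has \dfn{Assouad--Nagata dimension} at most $r$ if there is a constant $\lambda$ with the following property: for every $s>0$, the space has a cover by sets of diameter at most $\lambda s$ such that each set of diameter at most $s$ meets at most $r+1$ of them. Wright proved that an $r$-dimensional CAT(0) cube complex has asymptotic dimension at most $r$, which is the same statement without the linear bound on diameters~\cite{wright}.

\begin{cor}\label{cor:nagata}
Let $V$ be the vertex set of a CAT(0) cube complex of finite dimension $r\geq1$, with the graph metric. Then $V$ embeds with distortion at most $r$ in the graph of an affine building of type $\widetilde A_r$, and $V$ has Assouad--Nagata dimension at most $r$.
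\end{cor}

\begin{proof}
Fix a base vertex, and write $i\prec j$ if the hyperplane $i$ separates it from the hyperplane $j$. Encode each vertex by the finite set of hyperplanes that separate it from the base vertex. These sets are down-sets, and graph distance is the size of the symmetric difference. An antichain in one of them consists of pairwise crossing hyperplanes, so it has at most $r$ elements~\cite{sageev}. Thus Theorem~\ref{thm:building} gives the embedding.

Lang and Schlichenmaier proved that a Euclidean building of rank $r$ has Assouad--Nagata dimension $r$~\cite{LS}. Any two vertices lie in an apartment, so the graph metric and the Euclidean metric are bi-Lipschitz equivalent on the vertices. The bound on the dimension passes to subsets and is preserved by bi-Lipschitz maps.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that, when the canonical form is a quadratic Gr\"obner basis, the Krull dimension of the neural ideal determines the least dimension of a hyperplane realization within a factor of three. The same holds for containment codes whose canonical form is a Gr\"obner basis, and no bound of this kind holds for cubic bases. Three problems remain.
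\begin{enumerate}
\item We have not determined the best constant. For given $r$, the largest value of $\hdim(C)$ among the codes of Theorem~\ref{thm:main} lies between $2r$ and $3r$. Does $2r$ always suffice?
\item The codes of Proposition~\ref{prop:cubic} use relations $U_i\cap U_k\subseteq U_j$. Does a bound in terms of $r$ survive if one allows relations $U_i\subseteq U_j\cup U_k$ instead?
\item Our hyperplanes have very large coefficients, and we obtain no useful margin against noise. What margin can be achieved in dimension $O(r)$?
\end{enumerate}
An answer to the last question would show whether these low-dimensional realizations can be implemented by networks of limited precision.

\end{document}
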